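# The Oblivious Transfer Cost of Reducing Sparse Products to Dense Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two parties can multiply private sparse matrices by first replacing them with dense matrices that have the same product and a small inner dimension $d$. With $k$ non-zero features per party and error $\delta$, hashing reaches $d=k^2/\delta$ without cryptography. The correlated permutations of Schoppmann, Gascón and Balle reach $d=2k$ using secure computation. We determine the trade-off between these two points. Assume statistical semi-honest privacy, at least $k^2/\delta$ possible features, and $2^{-\sqrt k}\le\delta\le 1/72$. For every $d$ between $2k$ and a small constant times $k^2/\delta$, the optimal number of bit oblivious transfers is

$$\Theta\left(k\log\frac{k^2}{\delta d}\right).$$

The lower bound holds over every ring $\mathbb Z_q$, for arbitrary non-linear encodings, and already for a single inner product. It also shows that inner products of $k$-sparse vectors of length at least $k^2/\delta$ have probabilistic rank $\Theta(k^2/\delta)$ over every prime field.

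## 1. Introduction

A text document uses a small part of the vocabulary, and similarity computations on text owe their speed to this fact. When the documents belong to different parties, sparsity is harder to use, because the positions of the non-zero entries are themselves sensitive.

Schoppmann, Gascón & Balle (2018) address this in their protocol for private nearest neighbors classification. Parties holding $k_1$ and $k_2$ distinct words run a garbled circuit that gives each of them a permutation of $k_1+k_2$ slots. Equal words land in equal slots and different words do not, yet each permutation alone is uniformly random. What remains is a dense product of inner dimension $k_1+k_2$, for which efficient protocols exist.

Hashing offers an alternative that needs no interaction. If both parties hash their words into $d$ slots, the product is preserved except with probability $k_1k_2/d$. The price is a quadratic dimension.

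This leaves several ways in which one might hope to improve the permutation protocol. An algebraic encoding could combine low dimension with the zero cost of hashing. A small amount of cryptography could suffice to repair the few collisions that hashing creates. Or the dimension could drop below $k_1+k_2$. In this paper we examine all three, measuring cryptographic work by the number of oblivious transfers (OTs).

**Contributions.** Let $k=\max(k_1,k_2)$, and let $R=k_1k_2/(\delta d)$ be the factor by which a protocol with error $\delta$ improves on hashing. For statistical semi-honest privacy, a large vocabulary, and the parameter range of Theorem 1, we prove the following.

1. Once $R$ exceeds an absolute constant, $\Omega(k\log R)$ bit OTs are necessary, whatever the encoding. The cost therefore jumps from zero to linear within a constant factor of the birthday bound.
2. $O(k\log R)$ bit OTs suffice, down to $d=k_1+k_2$. At that endpoint we generate correlated permutations at a cost smaller by a factor $\log k$ than the size of the original circuit, and this is optimal.
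3. When each party has at least as many documents as distinct words, dimension $k_1+k_2$ cannot be improved at any cost.

We also give weaker bounds for protocols that are only computationally or differentially private. Our main lemma builds on a recent matrix rigidity argument of Alman (2026), as discussed in Section 5.

## 2. Reducing Sparse Products to Dense Ones

Fix an integer $q\ge2$ and a vocabulary $[m]$. Party 1 holds $\mathbf A\in\mathbb Z_q^{l\times m}$ with at most $k_1$ non-zero columns. Party 2 holds $\mathbf B\in\mathbb Z_q^{m\times n}$ with at most $k_2$ non-zero rows. The bounds $k_1,k_2\ge 1$ are public, and the case $l=n=1$ compares a single pair of documents. Logarithms are binary.

A *$(d,\delta)$-reduction* is a protocol after which Party 1 holds $\tilde{\mathbf A}\in\mathbb Z_q^{l\times d}$ and Party 2 holds $\tilde{\mathbf B}\in\mathbb Z_q^{d\times n}$, such that on every input

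$$\Pr[\tilde{\mathbf A}\tilde{\mathbf B}=\mathbf{AB}]\ge1-\delta .$$

Each output may be any function of its owner's view. Throughout we write

$$k=\max(k_1,k_2),\qquad k_{\min}=\min(k_1,k_2),\qquad R=\frac{k_1k_2}{\delta d}.$$

**Privacy Requirements.** The parties follow the protocol. A reduction is *private* if changing one party's input changes the other party's view by at most $\delta$ in total variation distance. Communication, local computation, and public and private coins are free. We charge for the worst-case number of calls to an ideal 1-out-of-2 bit OT. The dense multiplication that follows the reduction is not counted.

**Alignments.** Let $S,T\subseteq[m]$ contain the indexes of the non-zero columns of $\mathbf A$ and the non-zero rows of $\mathbf B$. An *alignment* is a pair of maps $\sigma_1:S\to[d]$ and $\sigma_2:T\to[d]$ with

$$\sigma_1(x)=\sigma_2(y)\iff x=y\qquad(x\in S,\ y\in T).$$

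Let column $j$ of $\tilde{\mathbf A}$ be the sum of the columns of $\mathbf A$ that $\sigma_1$ maps to $j$, and define the rows of $\tilde{\mathbf B}$ likewise. Then $\tilde{\mathbf A}\tilde{\mathbf B}=\mathbf{AB}$. Hashing, correlated permutations and our own protocols all work in this way. Our lower bounds do not assume it.

**Theorem 1 (Trade-off).** *Let $m\ge k_1k_2/\delta$ and $2^{-\sqrt k}\le\delta\le k_{\min}/(72k)$. For $d\ge k_1+k_2$, the least number of bit OTs in a private $(d,\delta)$-reduction is*

$$\begin{cases}0 & \text{if } R\le 1,\\ O(k) & \text{if } 1<R<2^{39},\\ \Theta(k\log R) & \text{if } R\ge 2^{39}.\end{cases}$$

*The implied constants are absolute, and in particular independent of $q$, $l$ and $n$. If $d<k_1+k_2$, $l\ge k_1$ and $n\ge k_2$, no private $(d,\delta)$-reduction exists.*

The first case is hashing. The others are proved in the next two sections. We have not optimized the constants.

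## 3. Lower Bounds

We prove the OT bound in a stronger model. Before the inputs are known, a *dealer* samples a pair from an arbitrary distribution and gives one share to each party. The parties then communicate over an ordinary channel.

**Theorem 2 (Correlated randomness).** *Let $\delta\le1/72$, $m\ge k_1k_2/\delta$ and $d\ge k_1$. If Party 1's share in a private $(d,\delta)$-reduction takes at most $2^c$ values, then*

$$c\ge\frac{k_1}{4}\,(\log R-38).$$

*The same holds with the parties exchanged.*

An OT can be replaced by at most four dealt bits per party (Appendix A). Hence for $d\ge k$ at least $\frac{k}{16}(\log R-38)$ OTs are needed, which is the lower bound in Theorem 1.

We prove Theorem 2 in Appendices B.1 and B.2, and describe the idea here. After conditioning on the transcript and on Party 1's share, the two encodings are independent, and only about $c$ bits of Party 1's input are known. We add up $\Theta(d/k_1)$ random inputs of Party 1, and separately add up their encodings. The summed encoding still predicts inner products with the summed input to a small degree. This forces sums with the same encoding to be close in Hamming distance fairly often. Unless $c$ is large, the sums are too spread out for that.

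**Encodings Without Interaction.** A protocol that sends no messages is private. For prime $q$ and $l=n=1$, its least possible dimension is the *probabilistic rank* (Alman & Williams, 2017) of the matrix of inner products between $k_1$-sparse and $k_2$-sparse vectors.

**Corollary 1.** *Let $\delta\le1/72$ and $m\ge k_1k_2/\delta$. The least dimension of a reduction with error $\delta$ that uses no messages, OTs or dealer is $\Theta(k_1k_2/\delta)$, uniformly in $q$.*

*Proof.* Hashing gives the upper bound. For the lower bound assume $k_1\le k_2$. Padding with zeros and applying Theorem 2 with $c=0$ gives $\max(d,k_1)\ge2^{-38}k_1k_2/\delta$. If $d\ge k_1$ we are done. Otherwise $k_2/\delta\le2^{38}$, so $k_1k_2/\delta\le2^{76}$ and $d\ge1$ suffices. □

**Weaker Notions of Privacy.** Under computational security, OT extension makes the number of OTs a poor measure of cost. The next result assumes no statistical privacy. Its first part applies, for example, to any solution based on garbled circuits or homomorphic encryption, with setup messages included in the count.

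**Theorem 3.** *Let $\delta\le1/72$, $m\ge k_1k_2/\delta$, $d\ge k_1$ and $R\ge2^{38}$. Consider a $(d,\delta)$-reduction with no dealer and no ideal OT.*

1. *It communicates at least $2^{-30}k_{\min}-2$ bits in the worst case.*
2. *If its transcript is $\varepsilon$-differentially private under changing one entry of either input, then $\varepsilon>2^{-32}$.*

The proof is in Appendix B.3. The factor $\log R$ cannot be added to the first part: for constant $\delta$, two sets of size $k$ can be intersected, without privacy, using $O(k)$ bits (Brody et al., 2014).

**The Smallest Dimension.** The last statement of Theorem 1 follows from a rank argument, given in Appendix B.4.

**Theorem 4.** *Let $l\ge k_1$, $n\ge k_2$, $m\ge k_1+k_2$ and $\delta\le k_{\min}/(72k)$. Every private $(d,\delta)$-reduction, with any dealer, has $d\ge k_1+k_2$.*

## 4. Matching Protocols

We give two alignment protocols. The first reaches the smallest dimension. The second is cheaper when $R$ is small. Both use the following form of oblivious polynomial evaluation, whose masking technique comes from Kissner & Song (2005) and Ghosh & Nilges (2019). We prove it in Appendix C.1.

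**Lemma 1.** *Let $E$ be a finite field of characteristic two with $|E|\ge2D$. Party 2 holds polynomials $f_0,\dots,f_3$ over $E$ of degree less than $D$. Party 1 holds a set $X\subseteq E$ of at most $D$ points, and coefficients $\xi_1(x),\xi_2(x),\xi_3(x)$ for each $x\in X$. With $O(D\log|E|)$ bit OTs and perfect privacy, Party 1 can learn*

$$f_0(x)+\sum_{i=1}^3\xi_i(x)f_i(x)\qquad(x\in X).$$

### 4.1. Optimal Correlated Permutations

Enlarge $S$ and $T$ to sizes exactly $k_1$ and $k_2$. Let $s=\lceil\log(4/\delta)\rceil$. Let $E$ be the smallest field of characteristic two with $|E|\ge76k^2/\delta$, and identify $[k_1+k_2]$ with a subset of $E$. The public coins give every word $x$ two cells $j_1(x),j_2(x)\in[15k]$ and three keys $\kappa_0(x),\kappa_1(x),\kappa_2(x)\in E$, all independent and uniform.

As in Pinkas et al. (2019), cuckoo hashing and a programmed polynomial bring matching words to the same cell. We then hand out exactly $k_1$ spare slots through a linear-size routing network.

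**Protocol 1: Alignment into $k_1+k_2$ slots**

1. Party 1 places as many words $x\in S$ as possible into distinct cells, using $j_1(x)$ or $j_2(x)$. The rest go to a stash with $s$ positions. Let $i(x)\in\{1,2\}$ record the choice, with $i(x)=0$ for the stash.
2. Party 2 draws a uniform permutation $\pi$ of $[k_1+k_2]$ and sets $\sigma_2(y)=\pi(j)$ for the $j$th word $y$ of $T$. It draws a uniform mask $r_j\in E^2$ for each cell, and a pair $Z$ of uniform polynomials of degree less than $s$.
3. Party 2 draws a pair $\Phi$ of polynomials of degree less than $4k$, uniformly subject to the following conditions for all $y\in T$:
$$\Phi(\kappa_i(y))=(0,\sigma_2(y))+\begin{cases}r_{j_i(y)}&i=1,2,\\ Z(\kappa_0(y))&i=0.\end{cases}$$
4. Using Lemma 1 twice, Party 1 obtains $v_x=\Phi(\kappa_{i(x)}(x))$ for all $x\in S$.
5. The parties securely evaluate a circuit in which Party 1 enters $v_x$ at the position of $x$. The circuit subtracts the mask of that position, which is $r_j$ in cell $j$ and $Z(\kappa_0(x))$ in the stash. It then routes the occupied positions to outputs $1,\dots,k_1$ through a superconcentrator controlled by Party 1.
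6. If the pair at output $h$ is $(v,v')$, the circuit gives Party 1 the value $v'$ when $v=0$, and $\pi(k_2+h)$ otherwise. This is $\sigma_1(x)$ for the word $x$ routed to $h$.

Party 1 chooses the placement and routing by a fixed deterministic rule. If the stash overflows or the conditions in Step 3 conflict, the party concerned continues with dummy values.

**Theorem 5.** *For $0<\delta<1$, Protocol 1 gives a private $(k_1+k_2,\delta)$-reduction using $O\big((k+\log^2(1/\delta))\log(2k/\delta)\big)$ bit OTs.*

We prove this in Appendix C.2. Outside the error event in that proof both maps are injective, so each party can complete its map to a permutation locally.

### 4.2. Improving on Hashing by a Given Factor

Protocol 1 spends $\log(k/\delta)$ OTs per word. To spend only $\log R$, we split the words into small bins and use short fingerprints. Some bins will then overflow. The protocol lets such a bin fall back to hashing without the other party noticing.

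For $R\ge1$ set

$$w=\max(14,\lceil\log(6R)\rceil),\quad Q=2^w,\quad C=12w,\quad J=\lceil k/w\rceil,\quad G=\lfloor d/(JQ^4)\rfloor .$$

We assume $d\ge kQ^4$, so that $G\ge1$. Let $K=\mathbb F_Q\subset E=\mathbb F_{Q^3}$, and let $\lambda:E\to K$ be a $K$-linear map that is the identity on $K$. Choose $\omega\in K$ with $X^2+X+\omega$ irreducible over $K$, and define on $E^2$

$$\mathrm{Nm}(v_1,v_2)=v_1^2+v_1v_2+\omega v_2^2 .$$

On $K^2$ this form vanishes only at the origin. It therefore shortens the difference of two fingerprints from two field elements to one, without ever making a non-zero difference vanish.

The public coins give every word $x$ a bin in $[J]$, a key $\kappa(x)\in E$, an index in $[G]$, and a fingerprint $f(x)\in K^2$, all independent and uniform. The first three form the *cell* of $x$. A slot consists of a cell and a *label* in $K$, so there are $JQ^4G\le d$ slots.

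A party is *regular* in a bin if its words there occupy at most $C$ cells and these cells have distinct keys. A regular party picks one of its words in each such cell as a *representative*.

**Protocol 2: Labels in one bin (run for every bin)**

1. Party 2 draws a uniform polynomial $\Gamma$ over $E$ of degree less than $C$. If it is regular, it sets $\theta=1$ and interpolates a pair $F$ of polynomials of degree less than $C$ with $F(\kappa(y))=f(y)$ for its representatives $y$. Otherwise it sets $\theta=0$ and $F=0$. Define
$$\Lambda(x)=\Gamma(\kappa(x))+\theta\,\mathrm{Nm}\big(f(x)+F(\kappa(x))\big).$$
Party 2 gives each of its words $y$ the label $\lambda(\Lambda(y))$.
2. If Party 1 is regular, it uses Lemma 1 to obtain $\Lambda(x)$ for its representatives $x$. Each of its words $x'$ in the cell of $x$ gets the label $\lambda(\Lambda(x))+\mathrm{Nm}(f(x)+f(x'))$. If it is not regular, it runs Lemma 1 on the empty set.
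3. A secure circuit gives Party 1 the polynomial $\Gamma$ if Party 1 is not regular, and zero otherwise. In the first case Party 1 gives each of its words $x$ the label $\lambda(\Gamma(\kappa(x)))$.

**Theorem 6.** *If $R\ge1$ and $d\ge kQ^4$, Protocol 2 gives a perfectly private $(d,\delta)$-reduction using $O(kw+w^2)$ bit OTs.*

The proof is in Appendix C.3.

**Completing Theorem 1.** Let $R\ge1$. Since $d\ge k_1+k_2$ and $\delta\ge2^{-\sqrt k}$, we have $R\le k/\delta$ and $w=O(k)$. If $d\ge kQ^4$, Theorem 6 gives cost $O(k\log(2R))$.

Otherwise $k_{\min}/\delta=Rd/k<RQ^4$. Both $k$ and $1/\delta$ are at most $k_{\min}/\delta$, so $\log(k/\delta)\le2\log(RQ^4)=O(\log(2R))$. Theorem 5, followed by padding with zeros, again gives cost $O(k\log(2R))$. □

## 5. Related work

The reduction we study is the sparse multiplication protocol of Schoppmann, Gascón & Balle (2018). It computes the permutations with the Sort-Compare-Shuffle circuit of Huang et al. (2012), which has $\Theta(k\log k\cdot\log(k/\delta))$ AND gates on identifiers hashed to $\Theta(\log(k/\delta))$ bits. The hashing alternative is feature hashing (Weinberger et al., 2009).

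Later work made private set intersection linear in the set size. Pinkas et al. (2019) achieve this for circuit-based intersection with computational security. Ghosh & Nilges (2019) achieve it information-theoretically from oblivious linear evaluation, with the intersection as the output. Protocol 1 combines ideas from both with a stash (Kirsch et al., 2009). Its additions are a statistically hidden stash and an output of exactly $k_1+k_2$ slots. We know of no earlier alignment protocol whose cost per word depends only on $R$.

General lower bounds on OTs and correlated randomness are due to Beimel & Malkin (2004) and Winkler & Wullschleger (2014). The conditioning step in Appendix B.2 follows the reasoning of such bounds. One could also combine that step with one-way communication bounds for sparse disjointness (Dasgupta et al., 2012; Buhrman et al., 2013), charging $d\log q$ bits for Party 1's encoding. However, a sparse inner product has one-way complexity $O(k\log(kq/\delta))$. That route therefore gives nothing beyond $d=O(k\log(k/\delta))$, whereas Theorem 2 extends to $d=\Omega(k_1k_2/\delta)$.

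The closest work in technique is that of Alman (2026), who proves constant-error rigidity at squared-logarithmic rank for Walsh–Hadamard matrices over $\mathbb F_3$. The plan of taking signed sums, passing to characters, and counting the possible low-rank images is his, and our Lemma 2 follows it. Zhou & Li (2026) extend the approach to all finite fields, for matrices whose sparse column combinations all have small bias. Sparse inner products do not satisfy that hypothesis, since their matrix has many short linear relations. We handle the resulting correlations by counting points in Hamming balls. This gives a bound that is tight in $k_1$, $k_2$ and $\delta$, loses nothing with the field size, and tolerates conditioning on the inputs. The last property is what produces the factor $\log R$.

## 6. Conclusion

For large vocabularies and the error range of Theorem 1, hashing and correlated permutations are the two ends of one tight trade-off. The original permutation circuit can be improved by a factor $\log k$. Beyond that, no encoding saves more than a constant factor in OTs.

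These results are asymptotic. Their constants are large, and they do not apply to vocabularies smaller than $k_1k_2/\delta$, where the matching trade-off remains open. It would also be interesting to know whether differential privacy with a moderate $\varepsilon$ allows a protocol without OT to beat hashing.

## References

Alman, J. Superlogarithmic-rank matrix rigidity for the Walsh–Hadamard transform. arXiv:2608.06592, 2026.

Alman, J. and Williams, R. Probabilistic rank and matrix rigidity. In *STOC*, 2017.

Beaver, D. Precomputing oblivious transfer. In *CRYPTO*, 1995.

Beimel, A. and Malkin, T. A quantitative approach to reductions in secure computation. In *TCC*, 2004.

Brody, J., Chakrabarti, A., Kondapally, R., Woodruff, D., and Yaroslavtsev, G. Beyond set disjointness: the communication complexity of finding the intersection. In *PODC*, 2014.

Buhrman, H., García-Soriano, D., Matsliah, A., and de Wolf, R. The non-adaptive query complexity of testing k-parities. *Chicago J. Theoret. Comput. Sci.*, 2013.

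Chudnovsky, D. and Chudnovsky, G. Algebraic complexities and algebraic curves over finite fields. *J. Complexity*, 4, 1988.

Dasgupta, A., Kumar, R., and Sivakumar, D. Sparse and lopsided set disjointness via information theory. In *APPROX-RANDOM*, 2012.

Ghosh, S. and Nilges, T. An algebraic approach to maliciously secure private set intersection. In *EUROCRYPT*, 2019.

Goldreich, O. *Foundations of Cryptography, Volume 2*. Cambridge University Press, 2004.

Goldreich, O., Micali, S., and Wigderson, A. How to play any mental game. In *STOC*, 1987.

Huang, Y., Evans, D., and Katz, J. Private set intersection: Are garbled circuits better than custom protocols? In *NDSS*, 2012.

Kirsch, A., Mitzenmacher, M., and Wieder, U. More robust hashing: Cuckoo hashing with a stash. *SIAM J. Comput.*, 39, 2009.

Kissner, L. and Song, D. Privacy-preserving set operations. In *CRYPTO*, 2005.

Pinkas, B., Schneider, T., Tkachenko, O., and Yanai, A. Efficient circuit-based PSI with linear communication. In *EUROCRYPT*, 2019.

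Schoppmann, P., Gascón, A., and Balle, B. Private nearest neighbors classification in federated databases. Manuscript, 2018.

Valiant, L. Graph-theoretic properties in computational complexity. *J. Comput. Syst. Sci.*, 13, 1976.

Weinberger, K., Dasgupta, A., Langford, J., Smola, A., and Attenberg, J. Feature hashing for large scale multitask learning. In *ICML*, 2009.

Winkler, S. and Wullschleger, J. On the efficiency of classical and quantum secure function evaluation. *IEEE Trans. Inf. Theory*, 60, 2014.

Zhou, H. and Li, J. CharRigid: Explicit superlogarithmic matrix rigidity over finite fields. arXiv:2612.18599, 2026.

## A. Security

A party's view consists of its input, its private coins, its dealt share or OT outputs, and the transcript. The transcript includes the public coins. Protocols have finitely many rounds. We use the following published facts.

1. **Precomputed OT** (Beaver, 1995). A bit OT in a given direction can be implemented with perfect security from two dealt bits per party. Four bits per party cover both directions. The new views can be sampled from the old ones, so privacy is preserved.
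2. **Circuit evaluation** (Goldreich et al., 1987; Goldreich, 2004). A Boolean circuit with $g$ AND gates and any number of XOR and NOT gates can be evaluated with perfect semi-honest security from $O(g)$ ideal bit OTs. Such evaluations compose sequentially, so in privacy proofs it suffices to consider their outputs.
3. **Field multiplication** (Chudnovsky & Chudnovsky, 1988). Multiplication in $\mathbb F_{2^w}$ has a circuit with $O(w)$ AND gates.
4. **Superconcentrators** (Valiant, 1976). For every $h$ there is a directed acyclic graph with $h$ inputs, $h$ outputs and $O(h)$ edges in which any $j$ inputs can be joined to any $j$ outputs, in some order, by vertex-disjoint paths.

## B. Details from Section 3

### B.1. The Main Lemma

Let $p$ be a prime and $N\ge1$. Write $|v|$ for the Hamming weight of $v\in\mathbb F_p^N$ and $e_x$ for the $x$th unit vector. Let $\mathcal D_1$ and $\mathcal D_2$ be the laws of

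$$\sum_{i=1}^{k_1}\alpha_ie_{x_i}\qquad\text{and}\qquad\sum_{i=1}^{k_2}\beta_ie_{y_i},$$

where $x_i,y_i\in[N]$, $\alpha_i\in\mathbb F_p\setminus\{0\}$ and $\beta_i\in\mathbb F_p$ are independent and uniform. Put $\chi(u)=e^{2\pi\mathrm i u/p}$. Averaging over each $\beta_i$ gives, for every $v$,

$$\mathbb E_{b\sim\mathcal D_2}\,\chi(\langle v,b\rangle)=(1-|v|/N)^{k_2}.\tag{1}$$

**Lemma 2.** *Let $0<\eta\le1/12$, $d\ge k_1$ and $N\le k_1k_2/(96\eta)$. Let $(a,\tilde a)$ and $(b,\tilde b)$ be independent random elements of $\mathbb F_p^N\times\mathbb F_p^d$ with*

$$\Pr[\langle a,b\rangle\ne\langle\tilde a,\tilde b\rangle]\le\eta .$$

*Suppose the laws of $a$ and $b$ are pointwise at most $2^{c_1}\mathcal D_1$ and $2^{c_2}\mathcal D_2$, where $c_1,c_2\ge 0$. Then*

$$c_1\le\frac{k_1}{4}\Big(\log\frac Nd-20\Big)\quad\Longrightarrow\quad c_2>\frac{8\eta d}{k_1}.$$

*Proof.* Let $t$ be the least even integer with $M:=k_1t\ge8d$. Then $M<8d+2k_1\le10d$. Put $L=N/M$. The hypothesis gives $c_1\le\frac{k_1}4(\log L-16)$, so

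$$L\ge2^{16},\qquad 2^{c_1t}\le16^{-M}L^{M/4}.\tag{2}$$

*Step 1: sums stay correlated with their encodings.* Take $t$ independent copies of $(a,\tilde a)$, independent of $(b,\tilde b)$, and set

$$(z,\tilde z)=\sum_{j=1}^t(-1)^j(a_j,\tilde a_j).$$

Let $\varphi(b,\tilde b)=\mathbb E_{a,\tilde a}\,\chi(\langle a,b\rangle-\langle\tilde a,\tilde b\rangle)$. The error bound gives $\mathbb E\,\mathrm{Re}\,\varphi\ge1-2\eta$. Half of the signs are negative, so by Jensen's inequality

$$\mathbb E\,\chi(\langle z,b\rangle-\langle\tilde z,\tilde b\rangle)=\mathbb E|\varphi|^t\ge(1-2\eta)^t\ge e^{-5\eta t/2}.\tag{3}$$

*Step 2: removing Party 2's encoding.* For fixed $b$ let $\psi(\tilde z,b)=\mathbb E[\chi(\langle z,b\rangle)\mid\tilde z]$. The left side of (3) is at most $\mathbb E|\psi|$. Let $z'$ be a conditionally independent copy of $z$ given $\tilde z$. By Cauchy–Schwarz, the bound on the law of $b$, and (1),

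$$e^{-5\eta t}\le\mathbb E|\psi|^2\le2^{c_2}\,\mathbb E_{\tilde z}\,\mathbb E_{b\sim\mathcal D_2}|\psi|^2=2^{c_2}\,\mathbb E\Big(1-\frac{|z-z'|}N\Big)^{k_2}.\tag{4}$$

*Step 3: sums with equal encodings are rarely close.* We bound $P=\Pr[|z-z'|\le M/8]$. Since $\mathcal D_1$ is invariant under negation, the law of $z$ is at most $2^{c_1t}$ times the law of $z^*$, a sum of $M$ independent terms $\alpha e_x$ with $x$ and $\alpha\ne0$ uniform.

Reveal these terms in order. If $\rho$ of them land on a position already used, at least $M-2\rho$ positions are used exactly once, so $|z^*|\ge M-2\rho$. Given the past, each term lands on a used position with probability at most $1/L$. A union bound over sets of $\lceil M/4\rceil$ terms gives

$$\Pr[|z^*|<M/2]\le2^ML^{-M/4}.\tag{5}$$

All vectors of one weight are equally likely values of $z^*$. Thus a vector $v$ of weight $h$, with $M/2\le h\le M$, satisfies

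$$\Pr[z^*=v]\le\binom Nh^{-1}(p-1)^{-h}\le\big(L(p-1)\big)^{-M/2}.\tag{6}$$

Heavier vectors have probability zero. Now write

$$\Pr\big[|z-z'|\le\tfrac M8,\ |z|\ge\tfrac M2\big]=\sum_{\tilde v,v'}\Pr[z'=v'\mid\tilde z=\tilde v]\;\Pr\big[\tilde z=\tilde v,\ |z-v'|\le\tfrac M8,\ |z|\ge\tfrac M2\big].$$

Drop the condition $\tilde z=\tilde v$ from the last factor. There are at most $p^d\le(2(p-1))^{M/8}$ values of $\tilde v$, and a Hamming ball of radius $M/8$ has at most $(8eL(p-1))^{M/8}$ points. By (6), the sum is at most

$$2^{c_1t}\,(16e)^{M/8}\,L^{-3M/8}\,(p-1)^{-M/4}\le2^{c_1t}\,2^ML^{-M/4}.$$

Adding the contribution of (5), and using (2), $M\ge8$ and $M\ge t\ge12\eta t$, we get

$$P\le2\cdot8^{-M}\le\tfrac12e^{-M}\le\tfrac12e^{-12\eta t}.$$

*Step 4: conclusion.* Put $\zeta=\eta t$. When $|z-z'|>M/8$,

$$(1-|z-z'|/N)^{k_2}\le e^{-tk_1k_2/(8N)}\le e^{-12\zeta}.$$

The last expectation in (4) is therefore at most

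$$e^{-12\zeta}+P\,(1-e^{-12\zeta})\le e^{-12\zeta}(1+6\zeta)\le e^{-6\zeta}.$$

Hence $2^{c_2}\ge e^{\zeta}$, and $c_2>\eta t\ge8\eta d/k_1$. □

### B.2. Proof of Theorem 2

We may assume $R\ge2^{38}$. Let $p$ be a prime dividing $q$, and put

$$\eta=6\delta,\qquad N=\Big\lfloor\frac{k_1k_2}{96\eta}\Big\rfloor=\Big\lfloor\frac{Rd}{576}\Big\rfloor\ge2^{-10}Rd.\tag{7}$$

Note that $N\le m$. Given a $k_1$-sparse $a$ and a $k_2$-sparse $b$ in $\mathbb F_p^N$, lift their entries to $\{0,\dots,p-1\}$. Use them as the first row of $\mathbf A$ and the first column of $\mathbf B$, with zeros elsewhere. Let $\tilde a$ and $\tilde b$ be the first row of $\tilde{\mathbf A}$ and the first column of $\tilde{\mathbf B}$, reduced modulo $p$. Then $\langle\tilde a,\tilde b\rangle=\langle a,b\rangle$ except with probability $\delta$.

Let $\tau$ be the transcript, $(u,v)$ the shares, $\mu$ their law, and $r_1,r_2$ the private coins. Every message is determined by its sender's view, so the probability of an execution factors as

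$$\mu(u,v)\;g_1(\tau,a,u,r_1)\;g_2(\tau,b,v,r_2).$$

Consequently, the conditional law of $(v,r_2)$ given $(\tau,u,r_1)$ depends only on $(b,\tau,u)$. Call it $\mathcal K_{b,\tau,u}$.

For given $a$ and $b$, consider the following experiment. Conditional laws that are undefined are chosen arbitrarily.

1. Draw $\tau$ as in an execution on inputs $(0,0)$.
2. Draw $(u,r_1)$ from its conditional law given $\tau$ in an execution on $(a,0)$.
3. Draw $(v,r_2)$ from $\mathcal K_{b,\tau,u}$, and compute both outputs.

The transcript is part of Party 2's view, so its laws on $(0,0)$ and $(a,0)$ are within $\delta$. Party 1's views on $(a,0)$ and $(a,b)$ are also within $\delta$. Thus $(\tau,u,r_1)$ is within $2\delta$ of its true law on $(a,b)$. Step 3 uses the true conditional law, so the experiment errs with probability at most $3\delta$.

Run the experiment with independent $a\sim\mathcal D_1$ and $b\sim\mathcal D_2$. Given $(\tau,u)$, the pairs $(a,\tilde a)$ and $(b,\tilde b)$ are independent, and $b$ has law $\mathcal D_2$. Since $\tau$ is independent of $a$, the conditional law of $a$ is at most $\mathcal D_1/\Pr[u\mid\tau]$.

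The event $\Pr[u\mid\tau]<2^{-c-2}$ has probability at most $1/4$. By Markov's inequality, the conditional error exceeds $\eta$ with probability at most $1/2$. Fix a value of $(\tau,u)$ that avoids both events. Lemma 2 applies with $c_1=c+2$ and $c_2=0$. Its conclusion fails for $c_2=0$, so

$$c+2>\frac{k_1}4\Big(\log\frac Nd-20\Big)\ge\frac{k_1}4(\log R-30).$$

Since $2\le2k_1$, the theorem follows. □

### B.3. Proof of Theorem 3

Take $p$, $\eta$, $N$ and the input distribution from Appendix B.2, and run the real protocol. Pad the outputs with zeros to dimension $d'=\lfloor N/2^{24}\rfloor$. By (7), $d'\ge d$ and $d'\ge2^{-35}k_1k_2/\delta$.

Without a dealer, $(a,\tilde a)$ and $(b,\tilde b)$ are independent given $\tau$. The conditional error exceeds $\eta$ with probability at most $1/6$. For any other transcript, if the conditional input laws are at most $2^{c_1}\mathcal D_1$ and $2^{c_2}\mathcal D_2$, Lemma 2 gives

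$$c_1>k_1\qquad\text{or}\qquad c_2>48\delta d'/k_1>2^{-30}k_2.\tag{8}$$

Suppose at most $c$ bits are sent. With probability at least $3/4$, the messages have probability at least $2^{-c-2}$ given the public coins. For such a transcript we may take $c_1=c_2=c+2$, and (8) gives the first claim.

Suppose instead that the transcript is $\varepsilon$-differentially private. Any two $k_i$-sparse vectors are joined by at most $2k_i$ single-entry changes through $k_i$-sparse vectors. By Bayes' rule, the conditional input laws are at most $e^{2\varepsilon k_i}\mathcal D_i$. We may take $c_i=3\varepsilon k_i$, and (8) gives $3\varepsilon>2^{-30}$. □

### B.4. Proof of Theorem 4

Assume $k_1\le k_2$, and reduce all outputs modulo a prime dividing $q$. For a set $S$ of size $k_1$, let $\mathbf A_S$ have the unit vectors of $S$ as its first rows and zeros elsewhere. Define $\mathbf B_T$ likewise by columns.

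Fix disjoint sets $S_0$ and $T$ of sizes $k_1$ and $k_2$. Cover $T$ by $g=\lceil k_2/k_1\rceil$ subsets $S_1,\dots,S_g$ of size $k_1$.

If the protocol succeeds on $(\mathbf A_{S_i},\mathbf B_T)$, the row space of $\tilde{\mathbf B}$ contains $e_j$ for every $j$ such that the $j$th word of $T$ lies in $S_i$. This event depends only on Party 2's view. By privacy it has probability at least $1-2\delta$ on $(\mathbf A_{S_0},\mathbf B_T)$. On that input, therefore, $\operatorname{rank}\tilde{\mathbf B}\ge k_2$ except with probability $2g\delta$.

Comparing $T$ with a set that contains $S_0$ shows in the same way that $\operatorname{rank}\tilde{\mathbf A}\ge k_1$ except with probability $2\delta$. Finally, $\tilde{\mathbf A}\tilde{\mathbf B}=0$ except with probability $\delta$. Since $(2g+3)\delta\le7\delta k_2/k_1<1$, some execution has all three properties. A zero product forces $\operatorname{rank}\tilde{\mathbf A}+\operatorname{rank}\tilde{\mathbf B}\le d$. □

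## C. Details from Section 4

### C.1. Proof of Lemma 1

Party 1 forms the monic polynomial $V$ whose roots are the points of $X$. It also interpolates polynomials $\Xi_i$ of degree less than $|X|$ with $\Xi_i(x)=\xi_i(x)$ on $X$. For empty $X$ these are $V=1$ and $\Xi_i=0$. Party 2 draws a uniform polynomial $U$ of degree less than $D$. Let

$$W=f_0+\Xi_1f_1+\Xi_2f_2+\Xi_3f_3+VU .$$

The parties securely compute $W$ at $2D$ public points, with output to Party 1. Each party evaluates its own polynomials locally, so each point costs four field multiplications. The total is $O(D\log|E|)$ OTs.

Since $\deg W<|X|+D\le2D$, Party 1 can interpolate $W$, and its values on $X$ are the required ones. Moreover, $VU$ is uniform among polynomials of degree less than $|X|+D$ that vanish on $X$. So $W$ can be sampled from its values on $X$ alone. Party 2 receives no output. □

### C.2. Proof of Theorem 5

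*The stash.* Suppose more than $s$ words remain unplaced. By the defect form of Hall's theorem, for some $1\le j\le k$ there are $j+s+1$ words whose choices all lie in a set of $j$ cells. The probability of this is at most

$$\sum_{j=1}^k\binom k{j+s+1}\binom{15k}j\Big(\frac j{15k}\Big)^{2(j+s+1)}\le\sum_{j=1}^k\Big(\frac{e^2}{15}\Big)^j\Big(\frac{ej}{225k}\Big)^{s+1}\le2^{-s}.$$

The at most $6k$ keys of $S\cup T$ are distinct except with probability $18k^2/|E|$. Fix public coins for which the stash does not overflow and these keys are distinct. This also fixes Party 1's placement and routing.

*The values $v_x$.* At most $3k$ points of $\Phi$ are programmed, and at most $k$ others are queried. Given $\pi$, the masks and $Z$, the values $v_x$ for $x\in S\setminus T$ are therefore independent and uniform.

The values for $x\in S\cap T$ are masked by $r_j$ for distinct cells $j$, or by $Z$ at no more than $s$ distinct points. These masks are independent and uniform. Hence the whole tuple $(v_x)_{x\in S}$ is uniform and independent of $\pi$.

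*Correctness.* For $x\in S\cap T$, the unmasked pair is $(0,\sigma_2(x))$, so $\sigma_1(x)=\sigma_2(x)$. For $x\in S\setminus T$, its first component is uniform. Except with probability $k/|E|$, all of these components are non-zero. Each such $x$ then receives its own slot $\pi(k_2+h)$, which lies outside $\sigma_2(T)$. The total probability of the excluded events is at most

$$2^{-s}+19k^2/|E|\le\delta/2 .$$

*Privacy.* Party 2 receives no output. For Party 1, consider the variant in which every $x\in S\setminus T$ receives $\pi(k_2+h)$ regardless of the zero test. There, $\sigma_1$ lists the values of $\pi$ at $k_1$ fixed distinct points. It is thus a uniform injection, independent of $(v_x)$.

It follows that the public coins, $(v_x)$ and $\sigma_1$ are jointly within $\delta/2$ of a distribution that does not depend on $T$. Party 1's views for any two inputs of Party 2 are therefore within $\delta$.

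*Cost.* Step 4 uses $O(k\log|E|)$ OTs. Evaluating $Z$ at the stash keys by Horner's rule takes $O(s^2)$ multiplications.

For the routing, Party 1 supplies one control bit per edge of a superconcentrator with $15k+s$ inputs, enabling disjoint paths from the occupied positions to the first $k_1$ outputs. Each vertex takes the XOR of the values on its enabled incoming edges. This costs $O(\log|E|)$ AND gates per edge, and Step 6 costs the same per output. The total is $O((k+s^2)\log|E|)$. □

### C.3. Proof of Theorem 6

*Cost.* Write $f(x)=(f_1,f_2)$ and $F=(F_1,F_2)$. In characteristic two,

$$\Lambda(x)=\big(\Gamma+\theta\,\mathrm{Nm}(F)\big)(\kappa(x))+f_1\cdot\theta F_2(\kappa(x))+f_2\cdot\theta F_1(\kappa(x))+\mathrm{Nm}(f(x))\cdot\theta .$$

This has the form required by Lemma 1 with $D=2C$. Step 3 multiplies the $3wC$ bits of $\Gamma$ by one bit of Party 1. Each bin thus costs $O(w^2)$ OTs, and all $J$ bins cost $O(kw+w^2)$.

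*Privacy.* Party 2 receives no output. In each bin, Party 1 receives either $\Gamma$ alone, or at most $C$ values masked by $\Gamma$ at distinct keys. Its own input and the public coins determine which. In both cases what it receives is uniform, whatever Party 2 holds.

*Correctness.* Only cells occupied by both parties can violate the alignment condition. We show that two kinds of such cells never do.

**Case 1.** The cell contains exactly one word $y$ of $S\cup T$. Then both parties hold $y$. Either $\theta=0$, or $y$ is Party 2's representative and $f(y)+F(\kappa(y))=0$. In both situations $\Lambda(y)=\Gamma(\kappa(y))$. Both parties therefore use the label $\lambda(\Gamma(\kappa(y)))$, whether or not they are regular.

**Case 2.** The cell contains exactly two words $x,y$ of $S\cup T$, their fingerprints differ, and both parties are regular. Name the words so that $y$ is Party 2's representative. Then $\nu=\mathrm{Nm}(f(x)+f(y))$ is a non-zero element of $K$, and

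$$\lambda(\Lambda(x))=\lambda(\Lambda(y))+\nu .$$

In characteristic two this relation is symmetric in $x$ and $y$. Whichever representative Party 1 chose, its labels therefore agree with $\lambda\circ\Lambda$ on this cell, as do Party 2's. Since $\nu\ne0$, equal words get equal labels and different words get different labels.

A failure thus requires distinct words $x\in S$ and $y\in T$ in the same cell, together with one of the following events. We bound each conditionally on $x$ and $y$ sharing a cell.

1. Their fingerprints agree. This has probability $Q^{-2}$.
2. Their bin contains more than $C$ words of $S\cup T$. The number of other words in it is binomial with mean at most $2w$, so the probability is at most $(2ew/(C-1))^{C-1}\le2^{-11w}\le Q^{-2}$.
3. Their bin contains at most $C$ such words, and some pair of them other than $\{x,y\}$ shares a key. This has probability at most $C^2/(2Q^3)\le Q^{-2}$, because $72w^2\le2^w$ for $w\ge14$.

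Indeed, if none of these occurs, both parties are regular and the cell falls under Case 2.

There are $JQ^3G\ge d/(2Q)$ cells and at most $k_1k_2$ pairs $(x,y)$. The failure probability is therefore at most

$$k_1k_2\cdot\frac{2Q}{d}\cdot\frac3{Q^2}=\frac{6R\delta}{Q}\le\delta .\qquad\square$$
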